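# How Much Scheduling Can Schedule-Free Tolerate? A Threshold for Mismatched Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

`Schedule-free` SGD is known to converge under general learning rate schedules when its averaging weights are proportional to the learning rates. In practice the weights are uniform, or proportional to the squared learning rates. We determine how much scheduling these two rules tolerate. We consider convex Lipschitz losses, constant momentum $\beta\in(0,1]$, and the worst deterministic schedule with values between $1$ and $\kappa$ times the standard base learning rate. The optimal $\mathcal O(1/\sqrt T)$ rate holds when $\ln\kappa$ is below a constant multiple of $(1-\beta)/\beta$, and fails by a power of $T$ above a larger multiple. For $\kappa\le2$ above this threshold, the lost exponent has order $\min\{1,(\ln\kappa)^2/(1-\beta)\}$. We also give an explicit bounded schedule under which the method, with $\beta=0.9$ and uniform weights, diverges linearly on $f(x)=|x|$.

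## 1 Introduction

The `schedule-free` method (Defazio et al., 2024) replaces learning rate decay with iterate averaging. Its learning rate is still usually varied during training, so one has to decide how the average should respond.

*Schedulers for Schedule-free* (Anonymous, 2025) gives one answer, called `schedulet`: weight each iterate by its learning rate. With this choice the classical SGD bound holds for every schedule and every momentum. Appendix A.5 of that paper argues that the choice is forced, because it makes a sum in the analysis telescope. That argument concerns one proof technique. It leaves open whether the method needs these weights, and the paper lists the lack of a bound for the practical weights as a limitation.

We show that the answer depends on the momentum. The guarantee extends to the practical weights while the learning rate varies by a factor of at most $\exp(\Theta((1-\beta)/\beta))$. Beyond that factor, an oscillating schedule can push the iterates away from the solution, even with exact subgradients.

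### 1.1 Schedule-free SGD

Let $f:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, with a minimizer $x_\star$ satisfying $\|x_0-x_\star\|\le D$. Starting from $z_0=x_0$, the method computes

$$y_t=(1-\beta)z_t+\beta x_t,\qquad z_{t+1}=z_t-\gamma_tg_t,\qquad x_{t+1}=(1-c_{t+1})x_t+c_{t+1}z_{t+1}.\tag{1}$$

Given the past, $g_t$ has mean in $\partial f(y_t)$ and second moment at most $G^2$. Our $z_t$ is the $z_{t-1}$ of Anonymous (2025). We take

$$\gamma_t=\gamma\eta_t,\qquad \gamma=\frac{D}{G\sqrt T},\qquad \eta_t\in[1,\kappa],\qquad c_t=\frac{w_t}{W_t},\qquad W_t=\sum_{i=0}^tw_i,\tag{2}$$

where the schedule $(\eta_t)$ is deterministic. `Schedulet` uses $w_t=\eta_t$. We study the *uniform rule* $w_t=1$ and the *squared rule* $w_t=\eta_t^2$, indexed as in Figure 5 of Anonymous (2025).

Fix either rule and define

$$\mathcal E_T(\beta,\kappa)=\sup\frac{\mathbb E[f(x_T)-f(x_\star)]}{DG}.$$

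The supremum is over dimensions, losses, starting points, gradient oracles and schedules as above. Bounding the total length of the steps gives the trivial estimate $\mathcal E_T\lesssim\sqrt T$. Unless stated otherwise, constants hidden in $\lesssim$, $\gtrsim$, $\mathcal O$ and $\Theta$ may depend on $\beta$ and $\kappa$. Lower bounds hold for all sufficiently large $T$.

### 1.2 Contributions and Background

**Schedule-free theory.** Theorem 2.1 of Anonymous (2025) gives `schedulet` an error of $\mathcal O(DG/\sqrt T)$ under (2), for all $\beta$ and $\kappa$. For general weights, Defazio et al. (2024, Theorem 2) bound the error by a weighted regret. This does not settle convergence, since gradient descent with varying steps can have linear or worse regret on an unbounded domain (Orabona & Pál, 2018). Oikonomou et al. (2026) analyze uniform weights with particular Polyak steps. Chae & Kim (2026) analyze squared weights with linear warmup on smooth nonconvex losses.

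*Contributions.* We prove the optimal rate for both practical rules when $\ln\kappa$ is at most a small multiple of $(1-\beta)/\beta$. The schedule need not be monotone or have bounded variation.

**Instability of momentum.** Song et al. (2025) show that `schedule-free` with a constant learning rate diverges on quadratics whose curvature exceeds $2/((1-\beta)\gamma)$. Banman et al. (2022) show that periodic covariate shift can destabilize SGD with momentum through parametric resonance. Goujaud et al. (2023) disprove convergence of the heavy-ball method by choosing a trajectory and fitting a convex function to it. One of our constructions uses both resonance and trajectory fitting.

*Contributions.* We prove polynomial lower bounds at the standard base learning rate, starting within a constant factor of the above threshold on $\ln\kappa$. To our knowledge, these are the first lower bounds for `schedule-free` caused by a bounded mismatch between weights and learning rates.

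**Last-iterate analysis.** Comparing SGD with its own past iterates, or averages of them, is a technique of Shamir & Zhang (2013) and Zamani & Glineur (2025). Both of our upper bounds use it.

*Contributions.* We combine this technique with a Lyapunov function that captures the damping supplied by $1-\beta$, and with a dyadic chaining argument for small $\beta$.

## 2 Convergence Analysis and Implications

The results of this section hold for both rules, with one absolute constant $C\ge1$. Proofs are deferred to the appendices.

**Theorem 2.1 (Threshold).** Let $\beta\in(0,1]$ and $\kappa>1$.

- (a) If $\ln\kappa\le\frac1C\cdot\frac{1-\beta}{\beta}$, then $\mathcal E_T\lesssim T^{-1/2}$.
- (b) If $\ln\kappa\ge C\cdot\frac{1-\beta}{\beta}$, then $\mathcal E_T\gtrsim T^{-1/2+\alpha}$ for some $\alpha=\alpha(\beta,\kappa)>0$.

For schedules of moderate range, we also identify the order of the lost exponent.

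**Theorem 2.2 (Rate above the threshold).** Let $\beta\in(0,1]$ and $1<\kappa\le2$. Put $\Lambda=(\ln\kappa)^2/(1-\beta)$, with $\Lambda=\infty$ if $\beta=1$. Then

$$\mathcal E_T\lesssim T^{-1/2+\min\{1,\,112\Lambda\}}.$$

If also $\ln\kappa\ge C(1-\beta)$, then

$$\mathcal E_T\gtrsim T^{-1/2+\min\{1,\,\Lambda/C\}}.$$

This gives a second threshold, at which convergence itself is lost.

**Corollary 2.3.** Let $\beta\in(0,1]$ and $1<\kappa\le2$. If $\ln\kappa\le\sqrt{1-\beta}/15$, then $\mathcal E_T\to0$. If $\ln\kappa\ge C\sqrt{1-\beta}$, then $\mathcal E_T=\Theta(\sqrt T)$.

In particular, primal averaging ($\beta=1$) has no tolerance. For every $\kappa>1$ its worst-case error under either practical rule has order $DG\sqrt T$, while `schedulet` has error $\mathcal O(DG/\sqrt T)$ on the same instances.

The upper bounds come from two estimates, suited to large and small momentum respectively.

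**Proposition 2.4.** Let $\beta\in(0,1)$. Set $\nu=0$ if $\kappa-1\le(1-\beta)/4$, and $\nu=7(\kappa-1)^2/(1-\beta)$ otherwise. Then $\mathcal E_T\lesssim T^{-1/2+4\nu}$.

**Proposition 2.5.** There is an absolute constant $C_1$ such that $0<\beta(1+\ln\kappa)\le1/C_1$ implies $\mathcal E_T\lesssim T^{-1/2}$.

## 3 Hard Schedules

Here is the intuition, with $x_\star=0$ and $f(0)=0$. Put $b_t=\eta_t/w_t$. For $\beta$ near one, the method resembles an oscillator with energy $\frac12\|z_t\|^2+b_tW_tf(x_t)$. Raising $b_t$ when the loss is high and lowering it when the loss is low adds energy. `Schedulet` prevents this by keeping $b_t$ constant.

The effect already appears in one dimension at the usual momentum.

**Proposition 3.1.** Run (1) on $f(x)=|x|$ with exact gradients, $\beta=0.9$, $c_t=1/(t+1)$ and $x_0=-79.2$. Take $\gamma_t=16.8$ for $t<9$, and for $m=1,2,4,8,\dots$ take

$$\gamma_t=\begin{cases}5,&9m\le t<17m,\\176,&17m\le t<18m.\end{cases}$$

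Then $f(x_t)\ge0.4\,t$ at every time $t=9m$.

Multiplying $x_0$ and all learning rates by a common positive factor only rescales this run, so the learning rates can be arbitrarily small.

Reaching the threshold of Theorem 2.1 takes two further constructions. Both use exact subgradients, two-valued schedules and dimension $\mathcal O(\log T)$. The first passes a pulse along a chain of coordinates and amplifies it at each coordinate.

**Proposition 3.2.** There are absolute constants $\delta_0\in(0,1)$ and $C_2\ge1$ with the following property. If $0<\delta\le\min\{\delta_0,\ln\kappa\}$ and $\delta\ge C_2(1-\beta)$, then $\mathcal E_T\gtrsim T^{-1/2+\alpha}$ with

$$\alpha=\min\Big\{1,\frac{\delta^2}{C_2(1-\beta)}\Big\}.$$

The second construction turns $y_t$ through a right angle with little loss of length, while $x_t$ barely moves. Momentum then carries $y_t$ outward as the average catches up. That gradient curves of convex functions can spiral is known; see Daniilidis et al. (2010).

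**Proposition 3.3.** For every $\beta_1\in(0,1)$ there is $C_3$ such that $0<\beta\le\beta_1$ and $\ln\kappa\ge C_3/\beta$ imply $\mathcal E_T\gtrsim T^{-1/2+\beta^2/C_3}$.

## 4 Conclusion and Limitations

On convex Lipschitz losses with bounded schedules, the `schedulet` rate extends to the practical averaging rules up to $\ln\kappa=\Theta((1-\beta)/\beta)$, and no further.

The thresholds are sharp only up to absolute constants, and we do not track the prefactors' dependence on $\beta$ and $\kappa$. The instances in Propositions 3.2 and 3.3 depend on $T$. All our hard schedules oscillate repeatedly, so they give no evidence against warmup or `wsd`. We do not treat adaptive learning rates, preconditioning or time-varying momentum.

## A Proofs of the Upper Bounds

Assume $x_\star=0$ and $f(0)=0$. Write $F_t=\mathbb Ef(y_t)$ and $\lambda=\beta/(1-\beta)$. Rescaling the weights does not change the method, so we write the squared rule as $w_t=\eta_t^2/\kappa$. Both rules then satisfy

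$$b_t:=\eta_t/w_t\in[1,\kappa],\qquad w_t\in[1/\kappa,\kappa].$$

### A.1 Auxiliary Lemmas

**Lemma A.1.** Let $\beta\in(0,1)$. If $f(x_0)\le B$ and $\sum_{n/2<t\le n}F_t\le B$ for all $1\le n\le T$, then $\mathbb Ef(x_T)\lesssim B/T$.

*Proof.* From (1),

$$(W_{t-1}+(1+\lambda)w_t)\,x_t=W_{t-1}x_{t-1}+(1+\lambda)w_ty_t.$$

By convexity, $H_t=W_t\mathbb Ef(x_t)$ satisfies $(1+\lambda c_t)H_t\le H_{t-1}+(1+\lambda)w_tF_t$. Since $\sum_{n/2<t\le n}c_t\ge1/(3\kappa^2)$,

$$H_n\le\frac{H_{\lfloor n/2\rfloor}}{1+\lambda/(3\kappa^2)}+(1+\lambda)\kappa B.$$

Iterating gives $H_T\lesssim B$. □

**Lemma A.2.** If nonnegative numbers satisfy $d_{i+1}\le\sqrt{d_i^2+\xi_i}+r_i$, then $d_t\le d_0+\sqrt{\sum_{i<t}\xi_i}+\sum_{i<t}r_i$.

*Proof.* Use induction and the inequality $\sqrt{(A+B)^2+\xi}\le\sqrt{A^2+\xi}+B$ for $A,B\ge0$. □

### A.2 Proof of Proposition 2.4

Put $k=2/(1-\beta)\ge2$, $\Gamma_t=\sum_{i\le t}\gamma_i$ and $a_t=\gamma_t/\Gamma_{t-1}$. Starting from $p_0=y_0$ and $\Phi_0=f(y_0)$, define the auxiliary averages

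$$p_t-p_{t-1}=ka_t(y_t-p_t),\qquad \Phi_t-\Phi_{t-1}=ka_t(f(y_t)-\Phi_t).$$

By convexity, $\Phi_t\ge f(p_t)\ge0$. If $\bar g_t$ is the conditional mean of $g_t$, then

$$\Gamma_t\Phi_t-\Gamma_{t-1}\Phi_{t-1}=\gamma_t\big[f(y_t)+(k-1)(f(y_t)-\Phi_t)\big]\le\gamma_t\langle\bar g_t,\ y_t+(k-1)(y_t-p_t)\rangle.\tag{3}$$

With $v=z-x$ and $d=x-p$, define

$$Q(z,x,p)=\tfrac12\|z\|^2+\tfrac12\|v\|^2+(k-1)\langle v,d\rangle+\tfrac{k^2}2\|d\|^2.$$

This quadratic is convex and at least $\frac12\|z\|^2$.

**The gradient step.** We have $\nabla_zQ=z+v+(k-1)d=y+(k-1)(y-p)$. Therefore

$$Q(z_{t+1},x_t,p_t)-Q(z_t,x_t,p_t)=-\gamma_t\langle g_t,\ y_t+(k-1)(y_t-p_t)\rangle+\gamma_t^2\|g_t\|^2.\tag{4}$$

**The averaging step.** Evaluate $v$, $d$ and $\rho=v+kd$ at $(z_t,x_t,p_t)$. Let $m=w_t/(W_{t-1}a_t)$ and $\mu=m-1$. The number $m$ is a weighted average of $b_0,\dots,b_{t-1}$ divided by $b_t$, so $|\mu|\le\kappa-1$. The updates read

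$$x_t-x_{t-1}=a_tmv,\qquad p_t-p_{t-1}=a_t(v+\rho).$$

By convexity of $Q$,

$$\begin{aligned}\frac{Q(z_t,x_t,p_t)-Q(z_t,x_{t-1},p_{t-1})}{a_t}&\le\langle\rho-d,-mv\rangle+\langle k\rho-v,\ \mu v-\rho\rangle\\&=-k\|\rho\|^2+\Big((k-1)\mu+\frac mk\Big)\langle\rho,v\rangle-\Big(\mu+\frac mk\Big)\|v\|^2\\&\le\Big(\frac{k\mu^2}2+\frac{3|\mu|}2-\frac7{8k}\Big)\|v\|^2\ \le\ \nu\|v\|^2.\end{aligned}\tag{5}$$

For the third line, maximize over $\rho$ and use $|(k-1)\mu+m/k|\le k|\mu|+1/k$ and $k\ge2$. The last bracket is nonpositive if $k|\mu|\le\frac12$, and at most $\frac72k\mu^2$ otherwise.

**Summation.** Let $V_t=\mathbb E[Q(z_{t+1},x_t,p_t)+\Gamma_t\Phi_t]$. Then $V_0\lesssim D^2$, and (3)–(5) give

$$V_t\le V_{t-1}+\nu a_t\,\mathbb E\|z_t-x_t\|^2+\gamma_t^2G^2.$$

Put $M_t=\max\{D^2,V_0,\dots,V_t\}$. For $t\le\sqrt T$, the bounds $a_t\le\kappa/t$ and $\mathbb E\|z_t-x_t\|^2\le(\kappa\gamma Gt)^2$ give $M_t\lesssim D^2$.

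For larger $t$, use $\mathbb E\|z_t-x_t\|^2\le8M_{t-1}$, which holds because $x_t$ is an average of $z_0,\dots,z_t$. Since $a_t\le\ln(\Gamma_t/\Gamma_{t-1})+a_t^2/2$, we have $\sum_{\sqrt T<t\le T}a_t\le\frac12\ln T+\mathcal O(1)$. Hence $M_T\lesssim D^2T^{4\nu}$.

Finally, $a_t=\Theta(1/t)$, so each $f(y_t)$ with $n/2<t\le n$ has weight $\gtrsim1/n$ in $\Phi_n$. Thus $\sum_{n/2<t\le n}F_t\lesssim M_T/\gamma$. Also $f(x_0)\le DG\le D^2/\gamma$, and Lemma A.1 finishes the proof. □

### A.3 Proof of Proposition 2.5

Write $|X|=(\mathbb E\|X\|^2)^{1/2}$ and $u_t=z_t-x_{t-1}$. For a set of indices $J$, let

$$A(J)=\sum_{t\in J}\gamma_tF_t,\qquad N(J)=G^2\sum_{t\in J}\gamma_t^2,$$

and put $A_n=A([0,n])$. We may assume $\beta\le1/576$. We first prove that, for all $n\le T$,

$$\sum_{t=1}^nc_t|u_t|^2\le C'(1+\ln\kappa)A_n+\mathcal O(D^2),\tag{6}$$

where $C'$ is absolute.

**Reduction to oscillations.** Let $I_j=\{t\le n:2^j\le W_t<2^{j+1}\}$, so that $\sum_{I_j}c_t\le2$. Let $j_0$ be the least integer with $2^{j_0-3}\ge\kappa$. Only $\mathcal O(1)$ indices have $W_t<2^{j_0}$, and they satisfy $|z_t-z_0|,|u_t|\lesssim D$. For nonempty blocks, define

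$$U_j=\max_{t\in I_j}|u_t|,\qquad O_j=\max_{s,t\in I_{j-1}\cup I_j}|z_s-z_t|.$$

For $t\in I_j$ with $j\ge j_0$, write $u_t=\sum_{s<t}w_s(z_t-z_s)/W_{t-1}$ and connect $s$ to $t$ through consecutive blocks. The term $O_l$ is needed only for indices with $W_s<2^{l+1}$. Since $W_{t-1}\ge2^{j-1}$,

$$U_j\le4\sum_{l=j_0}^j2^{l-j}O_l+\mathcal O(2^{-j}D).$$

Taking $\ell^2$ norms over $j\ge j_0$ gives

$$\|U\|_2\le8\|O\|_2+\mathcal O(D).\tag{7}$$

**Chaining.** We have $y_{i+1}=y_i-(1-\beta)\gamma_ig_i+\beta c_{i+1}u_{i+1}$. For $i\ge s$, convexity gives $-\mathbb E\langle g_i,y_i-y_s\rangle\le F_s$. By Lemma A.2, for $s\le t$,

$$|y_t-y_s|\le\Big(2F_s\sum_{s\le i<t}\gamma_i\Big)^{1/2}+N([s,t))^{1/2}+\beta\sum_{s<i\le t}c_i|u_i|.\tag{8}$$

Fix a nonempty block with $j\ge j_0$, and put $J=I_{j-2}\cup I_{j-1}\cup I_j$. Call the sum of $\eta_t$ over a set its *mass*. The set $J_0=I_{j-2}$ has mass $m_0\ge2^{j-3}\ge\kappa$, and $J$ has mass at most $16\kappa m_0$.

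Split $J\setminus J_0$ greedily into consecutive intervals $J_1,J_2,\dots$ with masses $2m_{l-1}\le m_l\le3m_{l-1}$, allowing the last one to be lighter. There are at most $L=5+\log_2\kappa$ of them. Let $s_l$ minimize $F_s$ on $J_l$. For $s=s_l$ and $t\in J_{l+1}$, the first term of (8) is at most $\sqrt{8A(J_l)}$.

Apply (8) along $s_0,s_1,\dots,s_l,t$ and use Cauchy–Schwarz. With $\bar U_j=U_{j-2}+U_{j-1}+U_j$, every $t\in I_{j-1}\cup I_j$ satisfies

$$|y_t-y_{s_0}|\le\sqrt{8LA(J)}+\sqrt{LN(J)}+2\beta\bar U_j.$$

On these two blocks $|x_s-x_t|\le2\bar U_j$. Since $z=(y-\beta x)/(1-\beta)$,

$$O_j\le4\sqrt{8LA(J)}+4\sqrt{LN(J)}+12\beta\bar U_j.$$

Each index lies in at most three of the sets $J$, so

$$\|O\|_2\le20\sqrt{LA_n}+36\beta\|U\|_2+\mathcal O(D).$$

With (7), this gives $\|U\|_2\le320\sqrt{LA_n}+\mathcal O(D)$, which proves (6).

**Closing the estimate.** Let $\Psi(z,x)=\frac12\|z\|^2-\frac\beta2\|z-x\|^2$, so that $\nabla_z\Psi=y$. The gradient step at time $t$ changes $\mathbb E\Psi$ by at most $-\gamma_tF_t+\gamma_t^2G^2/2$. Replacing $x_{t-1}$ by $x_t$ raises it by at most $\beta c_t|u_t|^2$. Summing, and using (6) with $C_1\ge2C'$,

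$$A_n+\tfrac12|z_{n+1}|^2-\tfrac\beta2|u_{n+1}|^2\le\tfrac12A_n+\mathcal O(D^2).$$

Let $Z=\max_{t\le T+1}|z_t|^2$. Since $|u_{n+1}|^2\le4Z$, we get $A_n+|z_{n+1}|^2\le4\beta Z+\mathcal O(D^2)$ for all $n\le T$. Hence $Z\lesssim D^2$ and $A_T\lesssim D^2$. Apply Lemma A.1 with $B=\mathcal O(D^2/\gamma)$. □

## B Proofs of the Lower Bounds

### B.1 Auxiliary Lemmas

For $1<\kappa'\le\kappa$, either rule can realize any sequence $b_t=\eta_t/w_t\in\{1,\kappa'\}$ with $\eta_t\in\{1,\kappa'\}$. For the uniform rule, take $\eta_t=b_t$. For the squared rule, take $\eta_t=\kappa'/b_t$ and normalize $w_t=\eta_t^2/\kappa'$. We therefore describe schedules through $b_t$.

**Lemma B.1.** Let $n=\lceil\sqrt T\rceil$. Suppose that for all large $T$ there is a run with $\gamma_t=\eta_t\in[1,\kappa]$ and exact subgradients, on a convex $f\ge f(0)=0$, such that

$$\|x_0\|\lesssim1,\qquad \operatorname{Lip}(f)\lesssim1/n,\qquad f(x_T)\gtrsim(T/n)^{2\alpha}/T.\tag{9}$$

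Then $\mathcal E_T\gtrsim T^{-1/2+\alpha}$.

*Proof.* Run the method from $rx_0$ with base rate $\gamma$ on $\tilde f(x)=(r^2/\gamma)f(x/r)$. Its iterates are $r$ times the original ones. If $r$ is a small constant multiple of $D$, the initial distance is at most $D$ and $\operatorname{Lip}(\tilde f)\le G$. The error is $\gtrsim D^2T^\alpha/(\gamma T)$. □

**Lemma B.2.** Let $\phi$ be convex and $S$-Lipschitz, and let $Y$ solve $Y'\in-\partial\phi(Y)$. Suppose $y_{t+1}=y_t-h_tg_t+r_t$ with $h_t\ge0$ and $g_t\in\partial\phi(y_t)$. Then

$$\Big\|y_t-Y\Big(\sum_{i<t}h_i\Big)\Big\|\le\|y_0-Y(0)\|+S\Big(2\sum_{i<t}h_i^2\Big)^{1/2}+\sum_{i<t}\|r_i\|.$$

*Proof.* For $0\le s\le h_t$, evaluate $Y$ at $s+\sum_{i<t}h_i$. Monotonicity of $\partial\phi$ gives

$$\tfrac{d}{ds}\|y_t-sg_t-Y\|^2=-2\langle g_t+Y',y_t-Y\rangle+2s\langle g_t+Y',g_t\rangle\le4S^2s.$$

Integrate and apply Lemma A.2. □

### B.2 Proof of Proposition 3.1

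Let $S_t=\sum_{i\le t}z_i$ and $Y_t=10(t+1)y_t=(t+1)z_t+9S_t$. We claim that, with signs alternating as $m$ doubles,

$$(z_{9m},S_{9m})=\pm(72m,\ -72m^2+36m).\tag{10}$$

For $t\le8$ we have $y_t=-79.2+9.24t<0$. Hence $(z_9,S_9)=(72,-36)$, which is (10) for $m=1$.

By symmetry, assume (10) holds with the plus sign. Use the gradient $+1$ throughout $9m\le t<18m$. Summing arithmetic progressions gives $z_{17m}=32m$, $z_{18m}=-144m$ and

$$S_{18m}=(-72m^2+36m)+(416m^2-20m)+(-56m^2-88m)=288m^2-72m.$$

This is (10) for $2m$ with the minus sign.

It remains to check that $+1$ was the true gradient. The differences $Y_t-Y_{t-1}=10z_t-t\gamma_{t-1}$ decrease over $9m<t\le18m$, so $Y_t$ is concave on the block. Since $Y_{9m}=396m$ and $Y_{18m-1}=3816m$ are positive, $y_t>0$ for $9m\le t<18m$.

Finally, $|x_{9m}|=(72m^2-36m)/(9m+1)\ge3.6m$. □

### B.3 Proof of Proposition 3.2

We verify (9). In this proof, constants in $\mathcal O$ and $\Theta$ are absolute. Put

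$$\varepsilon=1-\beta,\qquad h=\max\{M\varepsilon/\delta,\ \delta/32\},\qquad \xi=\max\{\delta,h\},$$

where $M\ge1$ is an absolute constant fixed in Step 4. Once $M$ is fixed, $\xi$ can be made as small as needed by taking $\delta_0$ small and $C_2\ge32M$ large. For large $n$,

$$\varepsilon/h\le\delta/M,\qquad 1/(hn)\le\delta/M.\tag{11}$$

Phase $j$ is the interval $\tau_j\le t<\tau_{j+1}$. Here $\tau_0=0$, $\tau_1=n$, and $\tau_{j+1}=\tau_j+n_j$ with $n_j=2\lceil h\tau_j/2\rceil$ for $j\ge1$. Set $b_t=e^\delta$ on the second half of each phase $j\ge1$, and $b_t=1$ elsewhere. Then $\eta_t$, $w_t$, $n_j/(h\tau_j)$ and $n_{j+1}/n_j$ all equal $1+\mathcal O(\xi)$.

**Step 1: scalar pulses.** Feed the scalar recursion (1) the constant gradient $u/n_j$ during phase $j\ge1$. We call $u$ the *input*. Interpolate $X=x/h$, $Y=y/h$ and $Z=z$ linearly in $\sigma=(t-\tau_j)/n_j\in[0,1]$. Between times $t$ and $t+1$,

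$$Z'=-(1+\mathcal O(\xi))u,\qquad X'=(1+\mathcal O(\xi))(z_{t+1}-x_t),\qquad Y=\beta X+(\varepsilon/h)Z.$$

Consider at most three phases, with bounded inputs and bounded initial $(X,Z)$. By Grönwall's inequality, $(X,Z)$ is within $\mathcal O(\xi)$, in value and derivative, of the solution of the model $X'=Z$, $Z'=-u$. By (11), $Y$ is equally close to the model's $X$.

For $i\ge2$, *pulse $i$* starts from zero and has nonzero inputs only in phases $i-1,i,i+1$. The model inputs $(-1,2,-1)$ give, on these three phases,

$$X=\tfrac12\sigma^2,\qquad X=\tfrac12+\sigma-\sigma^2,\qquad X=\tfrac12(1-\sigma)^2.$$

The model ends at $X=Z=0$. Its final state depends on the last two inputs through the invertible matrix $-\left(\begin{smallmatrix}3/2&1/2\\1&1\end{smallmatrix}\right)$. The true final state is an affine function of these inputs, with coefficients within $\mathcal O(\xi)$ of the model's. Adjust the two inputs by $\mathcal O(\xi)$ so that $x=z=0$ exactly from time $\tau_{i+2}$ on.

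*Pulse $1$* launches the chain. Give it the gradient $-1$ in phase $0$. Then $y_t$ increases and $z_n-x_n=\Theta(n)$. Translate the starting point so that $y_n=0$, and rescale so that $z_n=\beta(z_n-x_n)=\sqrt3$. The starting point is now $\mathcal O(1)$, the gradient is negative and $\mathcal O(1/n)$, and $X=\mathcal O(\xi)$ at time $n$. The model inputs $\sqrt3\,(\frac32,-\frac12)$ in phases $1$ and $2$ give

$$X=\sqrt3\,(\sigma-\tfrac34\sigma^2),\qquad X=\tfrac{\sqrt3}4(1-\sigma)^2.$$

Adjust these inputs in the same way, so that the pulse vanishes from time $\tau_3$ on.

**Step 2: amplitudes.** Let coordinate $i$ of the trajectory be $A_i$ times pulse $i$, where $A_i>0$. The prescribed gradient in phase $j$ is then a fixed vector $g^{(j)}$. Put $\ell_j(x)=\langle g^{(j)},x\rangle$. We choose the amplitudes so that

$$\ell_j(y_{\tau_{j+1}})=\ell_{j+1}(y_{\tau_{j+1}}).\tag{12}$$

For $j=0$ this holds because $y_n=0$. For $j\ge1$, only coordinates $j$ and $j+1$ are nonzero at time $\tau_{j+1}$, and (12) reads

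$$(\tfrac32+\mathcal O(\xi))A_j^2=(\tfrac32+\mathcal O(\xi))A_{j+1}^2.$$

This determines $A_{j+1}=(1+\mathcal O(\xi))A_j$, leaving one common scale factor free.

**Step 3: the loss.** Let $T$ lie in phase $J$. For large $T$ we have $J\ge3$. On $\mathbb R^{J+1}$, define

$$f=\max\{0,\ell_0,\dots,\ell_J\}.$$

We check that $\ell_j$ attains this maximum at $y_t$ throughout phase $j$.

In phase $0$, only coordinate $1$ is nonzero, and it is negative. So $\ell_0\ge0\ge\ell_1$, and $\ell_k=0$ for $k\ge3$. The piece $\ell_2$, however, has a negative first coefficient and would be active too early. We remove this conflict with an extra *guard* coordinate $s$, and use instead

$$f(x,s)=\max\{0,\ \ell_0(x)+\omega s,\ \ell_1(x),\dots,\ell_J(x)\}.\tag{13}$$

The guard and the launch are specified at the end of this step. First consider the phases $j\ge1$.

In units of $A_j^2/\tau_j$, the model gives the following values along $y$.

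| phase | $\ell_j$ | $\ell_j-\ell_{j-1}$ | $\ell_j-\ell_{j+1}$ |
|---|---|---|---|
| $j=1$ | $\sigma(36-31\sigma)/8$ | $\sigma(36-31\sigma)/8$ | $6\sigma(1-\sigma)$ |
| $j=2$ | $\frac12+3\sigma(1-\sigma)+\frac18(1-\sigma)^2$ | $\sigma(6-5\sigma)$ | $(1-\sigma)(1+5\sigma)+\frac18(1-\sigma)^2$ |
| $j\ge3$ | $\frac12+3\sigma(1-\sigma)$ | $\sigma(6-5\sigma)$ | $(1-\sigma)(1+5\sigma)$ |

Every other $\ell_k$ has model value $0$, $-\sigma^2/2$, or (only when $j\ge3$) $-(1-\sigma)^2/2$.

Thus $\ell_j$ and each difference $\ell_j-\ell_k$ with $k\neq j$ is within $\mathcal O(\xi)$, in value and derivative, of one of finitely many polynomials that are positive on $(0,1)$. Every endpoint zero of these polynomials is simple. It is also an exact zero of the true quantity, by (12) or by $y_n=0$. For small $\xi$, all the true quantities are therefore nonnegative throughout phase $j$.

Now give the guard the constant gradient $\omega>0$ in phase $0$ and zero gradient afterwards. Choose its starting point so that its $y$-coordinate, denoted $s_t$, vanishes at time $n$. Its $z$-coordinate is nonincreasing, so $s_t$ is nonincreasing too. Hence $s_t\le0$ for $t\ge n$, and the guard only lowers piece $0$ in the later phases.

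In phase $0$, the guard and coordinate $1$ both have constant gradients, and both have $y_n=0$. By linearity,

$$s_t=\frac{\omega}{|g^{(0)}_1|}\,|y_{t,1}|.$$

Take $\omega^2=|g^{(0)}_1|\,|g^{(2)}_1|$. Then $\omega s_t=\ell_2(y_t)$ in phase $0$, so piece $0$ attains the maximum in (13). Also $\omega\lesssim A_1/n$, and the guard starts at distance $\lesssim A_1$ from zero.

The prescribed trajectory is therefore a run of (1) on (13). In Step 4, norms of iterates at positive times omit the guard.

**Step 4: growth.** Fix $j\ge3$ and put $P_t=W_t\ell_j(x_t)$, so that $P_t-P_{t-1}=w_t\ell_j(z_t)$. For $t$ in phase $j$,

$$\tfrac12\|z_{t+1}\|^2-\tfrac12\|z_t\|^2\ge-\eta_t\ell_j(z_t)=-b_t(P_t-P_{t-1}).$$

At the last indices of the two halves of the phase, $P_t$ takes the values

$$P_{\rm mid}=(\tfrac54+\mathcal O(\xi))A_j^2,\qquad P_{\rm end}=(\tfrac12+\mathcal O(\xi))A_j^2.$$

Define

$$H_j=\tfrac12\|z_{\tau_j}\|^2+W_{\tau_j-1}\ell_j(x_{\tau_j-1})=(\tfrac32+\mathcal O(\xi))A_j^2.$$

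Summing over the phase and writing $\tau=\tau_{j+1}$, we obtain

$$H_{j+1}-H_j\ge(e^\delta-1)(P_{\rm mid}-P_{\rm end})+W_{\tau-1}(\ell_{j+1}-\ell_j)(x_{\tau-1}).$$

We have $y_\tau-x_{\tau-1}=(\varepsilon+\beta c_\tau)(z_\tau-x_{\tau-1})$ and $\|g^{(j+1)}-g^{(j)}\|=\mathcal O(A_j/(h\tau))$. By (12) and (11), the last term has size $\mathcal O((\varepsilon+1/n)/h)A_j^2=\mathcal O(\delta/M)A_j^2$. Thus

$$H_{j+1}-H_j\ge\big(\tfrac34-\mathcal O(\xi)-\mathcal O(1/M)\big)\delta A_j^2.$$

Fix $M$ large and then $\xi$ small, so that $H_{j+1}\ge e^{\delta/8}H_j$. Since $\tau_{j+1}\le e^{2h}\tau_j$, the sequence $H_j/\tau_j^{2\alpha'}$ is nondecreasing for

$$\alpha'=\frac{\delta}{32h}=\min\Big\{1,\frac{\delta^2}{32M\varepsilon}\Big\}\ge\alpha.$$

Choose the free scale so that $A_J=(T/n)^{\alpha'}$. Then $A_j\lesssim(\tau_j/n)^{\alpha'}\le\tau_j/n$ for $1\le j\le J$. Including the guard, this gives $\|x_0\|\lesssim1$ and $\operatorname{Lip}(f)\lesssim1/n$. Also $f(x_T)\ge\ell_J(x_T)\gtrsim A_J^2/T$. So (9) holds with exponent $\alpha'$. □

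### B.4 Proof of Proposition 3.3

We again verify (9). Here constants in $\mathcal O$ and $\Theta$ depend only on $\beta_1$. Put $L=M/\beta$ and $K=e^{3L}$, where $M=M(\beta_1)$ is large. Any $\mathcal O(1/K)$ term is then as small a multiple of $\beta$ as we need. We use $b_t\in\{1,K^6\}$, which is allowed when $\ln\kappa\ge18M/\beta$, and we assume $n\ge K^{12}$.

**Step 1: a quarter turn.** On $\mathbb R^2$, let

$$\phi(p,q)=\max\Big\{0,\ \max_{0\le\psi\le\pi/2}e^{-L\psi}(p\sin\psi-q\cos\psi)\Big\}.$$

This function is convex, positively homogeneous and $1$-Lipschitz, and $\phi\ge e^{-2L}p$. It vanishes on the quadrant $\mathcal N=\{p\le0\le q\}$, where we select the subgradient $0$.

In polar coordinates $(r,\vartheta)$ with $0\le\vartheta<\pi/2$, the maximizer is $\psi=\min\{\vartheta+\arctan(1/L),\pi/2\}$. The gradient flow is therefore

$$r'=-e^{-L\psi}\sin(\psi-\vartheta),\qquad r\vartheta'=e^{-L\psi}\cos(\psi-\vartheta).$$

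Starting from $(1,0)$, it satisfies $-1/L\le d\ln r/d\vartheta\le0$ and $\vartheta'\ge e^{-2L}/\sqrt2$. Within time $3e^{2L}$ it stops at $(0,\varrho)$, where $e^{-2/L}\le\varrho\le1$. Along the way, $0\le p\le1$.

**Step 2: the loss and schedule.** Take orthonormal vectors $u_0,v_0,v_1,\dots,e_1,e_2,\dots$, and set

$$\omega=(1-\beta)^{3/4},\qquad u_{j+1}=\omega v_j+\sqrt{1-\omega^2}\,e_{j+1}.$$

Among distinct vectors $u_i$ and $v_i$, the only nonzero inner products are $\langle u_{j+1},v_j\rangle=\omega$. Write $p_j(x)=\langle u_j,x\rangle$ and $q_j(x)=\langle v_j,x\rangle$, and define

$$f(x)=\sum_{j=0}^{\lceil\ln T\rceil+1}s_j\,\phi(p_j(x),q_j(x)),\qquad s_j=\frac{K^{-2j}}n,\qquad x_0=u_0.$$

Then $\operatorname{Lip}(f)\le2/n$. As before, the mass of a set of steps is the sum of their $\eta_t$.

First use $b_t=1$ until $W_t\ge n/K^3$. Then run cycles $j=0,1,\dots$. Let $(x^\circ,z^\circ)$ be the state at the start of cycle $j$, and put $R_j=p_j(z^\circ)$ and $\theta_j=R_j/s_j$. The cycle has two phases:

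- *Descent:* use $b_t=K^6$ until the mass of this phase reaches $K\theta_j$.
- *Averaging:* use $b_t=1$ until $W_t\ge\theta_j/K$.

The run is deterministic, so these rules define a deterministic schedule. A single step has mass and weight at most $K^6$, so rounding at the ends of phases is absorbed in the estimates below.

**Step 3: the induction.** We claim the following at the start of cycle $j$.

1. $\|x^\circ-z^\circ\|$, $|q_j(z^\circ)|$ and $|p_{j+1}(z^\circ)|$ are $\mathcal O(R_j/K)$.
2. $W_t=\Theta(\theta_j/K^3)$, and all earlier steps together have mass $\mathcal O(\theta_j/K)$.
3. If $j\ge1$, then $e^{\beta/8}\le R_j/R_{j-1}\le2(1+\lambda)$ and $(p_{j-1},q_{j-1})(z^\circ)=(-\lambda R_{j-1},\,R_j/\omega)+\mathcal O(R_j/K)$.
4. For $i\le j-2$, the map $(p_i,q_i)$ sends both $x^\circ$ and $z^\circ$ into $\mathcal N$.

The initial phase moves $z$ by $\mathcal O(K^{-3})$, so the claims hold for $j=0$, with $R_0=1+\mathcal O(K^{-3})$. Assume they hold up to $j$. We analyze cycle $j$ with the summands $i<j$ deleted, and then check that those summands vanish along the resulting path.

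*Descent.* In this phase $\sum c_t=\mathcal O(K^{-2})$, and $z$ travels a distance $\mathcal O(KR_j)$. Hence $x$ travels $\mathcal O(R_j/K)$. The gradient steps of the summands $i>j$ also have total length $\mathcal O(R_j/K)$. Apply Lemma B.2 to

$$y_{t+1}=y_t-(1-\beta)\eta_tg_t+\beta(x_{t+1}-x_t),$$

comparing it with the flow of summand $j$ started at $z^\circ-q_j(z^\circ)v_j$. The discretization error is $\mathcal O(s_j\sqrt{K^7\theta_j})=\mathcal O(R_j/K)$, since $\theta_j\ge n/2$. Thus

$$y_t=z^\circ+R_j\big((p-1)u_j+qv_j\big)+\mathcal O(R_j/K),$$

where $(p,q)$ follows the quarter turn of Step 1. The turn is completed because $(1-\beta)K\ge3e^{2L}$. Since $z=(1+\lambda)y-\lambda x$, the phase ends with

$$z=z^++\mathcal O(R_j/K),\qquad z^+:=z^\circ+(1+\lambda)R_j(\varrho v_j-u_j).\tag{14}$$

*Averaging.* This phase has mass $\mathcal O(\theta_j/K)$, so (14) remains true throughout it. The average $x_t$ stays within $\mathcal O(R_j/K)$ of the segment $[z^\circ,z^+]$. Since $W_t$ grows by a factor $\Theta(K^2)$, the phase ends with $\|x-z\|=\mathcal O(R_j/K)$.

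*The deleted summands.* Throughout the cycle, each of $x_t,y_t,z_t$ has the form

$$z^\circ-\sigma R_ju_j+(\text{a multiple of }v_j)+\mathcal O(R_j/K),\qquad0\le\sigma\le1+\lambda.$$

For $j\ge1$, claim 3 shows that at such a point $p_{j-1}=-\lambda R_{j-1}+\mathcal O(R_j/K)<0$, and

$$q_{j-1}\ge\frac{R_j}\omega\big(1-(1+\lambda)\omega^2\big)-\mathcal O(R_j/K)\ge\frac{\beta R_j}2-\mathcal O(R_j/K)>0.$$

Here we used $(1+\lambda)\omega^2=\sqrt{1-\beta}$. For $i\le j-2$, the pair $(p_i,q_i)(z_t)$ does not move. Convexity of $\mathcal N$ then keeps the corresponding pairs for $x_t$ and $y_t$ in $\mathcal N$. So all deleted summands vanish, the path is the true run, and claim 4 holds for $j+1$.

*The remaining claims.* By (14) and claim 1,

$$R_{j+1}/R_j=(1-\beta)^{-1/4}\varrho+\mathcal O(1/K)\ge e^{\beta/4-2/L}-\mathcal O(1/K)\ge e^{\beta/8}.$$

The rest of claim 3 also follows from (14). Hence $\theta_{j+1}=\Theta(K^2\theta_j)$. The total mass so far is at most $2K\theta_j\le2\theta_{j+1}/K$, which gives claim 2.

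The quantities $q_{j+1}(z)$ and $p_{j+2}(z)$ start at zero and are changed only by summands $i\ge j+1$. Their sizes are thus at most $2s_{j+1}\cdot2\theta_{j+1}/K=4R_{j+1}/K$, which completes claim 1.

For large $K$, the new constants in claims 1 and 2 do not depend on the old ones, and those in claim 3 depend only on claims 1 and 2. So no constant grows with $j$.

**Step 4: the error.** Let $T$ lie in cycle $j$. Then $T\lesssim\theta_j\lesssim T$. Claims 2 and 3 also give $j\le\ln T$, so summand $j+1$ is present in $f$.

The point $x_T$ is within $\mathcal O(R_j/K)$ of $[z^\circ,z^+]$. On this segment, $\max\{p_j,p_{j+1}\}\ge\varrho\omega R_j/2-\mathcal O(R_j/K)$. Since $\phi\ge e^{-2L}p$,

$$f(x_T)\gtrsim s_jR_j=R_j^2/\theta_j\gtrsim e^{\beta j/4}/T.$$

Finally, $T/n\lesssim\theta_j/n\lesssim K^{3j}=e^{9Lj}$. So (9) holds with $\alpha=\beta/(72L)=\beta^2/(72M)$. Take $C_3=72M$. □

## C Proofs of the Main Theorems

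Put $\beta_1=1-\delta_0/C_2$, and let $C_3$ be the corresponding constant from Proposition 3.3. Both are absolute. Take $C$ sufficiently large.

*Proof of Theorem 2.1.* (a) Since $\kappa>1$, the hypothesis forces $\beta<1$. Let $C\ge10C_1$. If $\beta\le1/(2C_1)$, then $\beta(1+\ln\kappa)\le1/C_1$, and Proposition 2.5 applies. Otherwise $\ln\kappa\le(1-\beta)/5$. Then $\kappa-1\le(1-\beta)/4$, and Proposition 2.4 applies with $\nu=0$.

(b) If $\beta\ge\beta_1$, apply Proposition 3.2 with $\delta=\min\{\delta_0,\ln\kappa\}$. Otherwise $\ln\kappa\ge C(1-\beta_1)/\beta\ge C_3/\beta$, and Proposition 3.3 applies. □

*Proof of Theorem 2.2.* For $\kappa\le2$ we have $\kappa-1\le2\ln\kappa$, so $4\nu\le112\Lambda$. Proposition 2.4 and the trivial estimate $\mathcal E_T\lesssim\sqrt T$ give the upper bound. For the lower bound, apply Proposition 3.2 with $\delta=\delta_0\ln\kappa$, taking $C\ge C_2/\delta_0^2$. □

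*Proof of Corollary 2.3.* In the first case, $112\Lambda\le112/225<1/2$. In the second, $\Lambda\ge C$ and $\ln\kappa\ge C(1-\beta)$. Both claims follow from Theorem 2.2. □
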